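# Efficient Multi-Robot Search Bounds from a Single Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the Multi-robot Efficient Search Path Planning (MESPP) problem, in which searchers follow preplanned paths on a graph and earn a discounted reward when they first meet a non-adversarial target. Hollinger, Singh, Djugash, and Kehagias proved that this reward is nondecreasing and submodular. They then used a general theorem on submodular path planning to bound the performance of sequential allocation. We give a short, self-contained proof of both results. Once the discount is replaced by a random deadline, the reward is the probability of a union of events. Monotonicity and submodularity can then be read from one identity. A single union bound gives both the factor $1+\kappa$ for planners that approximate each searcher's best marginal gain within a factor $\kappa$, and the finite-horizon guarantee for exact path enumeration. The proof uses no case analysis of capture times and no theorem on submodular optimization.

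## 1 Introduction

A team of robots looking for a person in a building has too many joint paths to examine. A practical alternative is *sequential allocation*, in which the robots choose their paths in turn and each treats the earlier choices as fixed. Hollinger et al. (2009) justified this method for a target whose motion does not depend on the searchers. Their central result (their Theorem 1) is that the expected discounted capture reward is a nondecreasing, submodular set function. From it they obtain their guarantee (their Theorem 3): if each searcher plans exactly to depth $d$, the team earns at least $(\mathrm{OPT}-\gamma^{d+1})/2$, where $\gamma$ is the discount factor and a capture is worth one unit.

Their argument has three stages. It proves submodularity by examining the possible orders of three capture times. It then imports an approximation theorem for submodular path planning. Finally, it estimates the reward lost beyond the horizon.

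This paper replaces all three stages with one observation. Let the search end at a random time that is at least $t$ with probability $\gamma^t$. The reward of a plan is then its probability of success. The gain from extra visits is the probability that *the new visits succeed and the old ones fail*. This is nonnegative, and it cannot grow when there are more old visits, which is the submodularity theorem. The approximation guarantees follow by listing the ways in which an optimal team can succeed.

Section 2 compares this argument with earlier proofs and credits its ingredients. Section 3 defines the problem and states the main theorem. Section 4 introduces the deadline, and Section 5 derives the guarantees. Section 6 concludes, and the Appendix records the proof of the main theorem.

## 2 Related Work

Leskovec et al. showed that rewards determined by an earliest detection time are submodular in the setting of outbreak detection (Leskovec et al., 2007). Hollinger et al. proved the corresponding statement for MESPP (Hollinger and Singh, 2008; Hollinger et al., 2009). The journal proof fixes a target path, checks monotonicity, checks submodularity in four cases, and averages over paths.

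The shortest earlier argument that we know is the one for facility location functions (see Nemhauser et al., 1978). It writes the reward on a fixed target path as a maximum of weights and applies $\max(a,c)-a=\max(c-a,0)$. It then checks that this expression is nonincreasing in $a$, and passes to expectations by closure under nonnegative sums. Allagan et al. recently used a pathwise maximum of this kind for discounted hitting by a Markov chain (Allagan et al., 2026, Theorem 4.1). Our proof replaces the pathwise inequality and the closure step with the rule $P(E\cup F)-P(E)=P(F\setminus E)$. For submodularity alone, the saving over this already short argument is modest. The larger saving is in the guarantees, for which submodularity is only the first stage.

Fisher et al. proved the factor two for greedy maximization of a monotone submodular function over a partition matroid (Fisher et al., 1978). Singh et al. proved the factor $1+\kappa$ for sequential path planning with an approximate planner (Singh et al., 2007; Singh et al., 2009), and this is the theorem that Hollinger et al. import. Closest to our Section 5 is the work of Chekuri and Kumar on greedy maximum coverage with one set chosen from each group (Chekuri and Kumar, 2004). We borrow the charging idea from that setting: what the optimum covers and the greedy solution misses was available to the corresponding greedy step. With a random deadline, the horizon error becomes one more event in the same count.

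The probabilistic ingredients are also classical. Discounting is equivalent to random termination (Puterman, 1994). Hollinger et al. mention this to motivate their reward, but do not use it in their proofs. Hitting probabilities of random sets are standard examples of submodular functions (Choquet, 1954), and it is folklore that thresholding turns a maximum of weights into a coverage function. Kempe et al. obtained submodularity of influence by drawing all random outcomes in advance (Kempe et al., 2003), as we do in Section 4.2. Our contribution is to combine these ideas into a direct proof of the MESPP results. None of the cited theorems is assumed below.

## 3 Problem Setup

Let $G=(N,E)$ be a finite graph, and let time run over the integers $0\le t\le T$, where $T$ may be infinite. A *visit* is a pair $(m,t)$ consisting of a vertex and a time. Write $N'$ for the set of all visits.

The target follows a random path $e(0),e(1),\dots$ whose distribution does not depend on the searchers. It need not be Markovian. For $A\subseteq N'$, the capture time is

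$$t_A=\min\{t:(e(t),t)\in A\},$$

with $\min\emptyset=\infty$. Only the first capture is rewarded. For a discount factor $\gamma\in(0,1)$, the MESPP objective is

$$J(A)=\sum_{t=0}^{T}\gamma^t\,P(t_A=t). \tag{1}$$

This is Equation 2 of Hollinger et al. (2009), with target paths grouped by capture time. A capture reward $R$ other than one simply multiplies all rewards and error terms below by $R$.

A *depth-$d$ path* for searcher $k$ is a set $\{(s(t),t):0\le t\le d\}$, where $s(0)$ is that searcher's starting vertex and consecutive positions are equal or adjacent. A team of $K$ searchers earns $J$ of the union of its paths. Let $\mathrm{OPT}$ be the supremum of this reward over depth-$T$ paths.

**Theorem 1** (Hollinger et al., 2009) *The MESPP objective $J$ is a nondecreasing, submodular function on the subsets of $N'$.*

The Appendix reads both properties from Equation 3, which we derive next.

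## 4 Target Modeling

### 4.1 Discounting as a Deadline

Draw a deadline $L\in\{0,1,2,\dots\}$, independently of the target's path, with $P(L\ge t)=\gamma^t$. For $A\subseteq N'$, define the event that $A$ finds the target in time:

$$H(A)=\{(e(t),t)\in A\text{ for some }t\le L\}.$$

This is the event $t_A\le L$, so independence gives

$$P(H(A))=\sum_{t=0}^{T}P(t_A=t)\,P(L\ge t)=J(A). \tag{2}$$

By definition, $H(A\cup C)=H(A)\cup H(C)$. Hence, for all $A,C\subseteq N'$,

$$J(A\cup C)-J(A)=P\big(H(C)\setminus H(A)\big). \tag{3}$$

### 4.2 Imperfect Detection

The following extension is not needed for the main results. Suppose that searchers can miss the target or see into other cells. Take a visit to be a triple $(k,m,t)$, meaning that searcher $k$ looks from $m$ at time $t$. Assume that the outcomes of all possible looks can be drawn in advance, with a joint distribution that does not depend on the plans. This holds, for example, when looks succeed independently given the target's path, with prescribed probabilities.

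Let $t_A$ be the time of the first successful look in $A$. Draw $L$ independently of all outcomes, and put $H(A)=\{t_A\le L\}$. Equations 2 and 3 hold for the same reasons as before. The proofs below therefore apply unchanged to sets of triples.

## 5 Sequential Allocation

Fix a depth $d\le T$ and a number $\kappa\ge1$. Sequential allocation starts from $V_0=\emptyset$. For $k=1,\dots,K$, it chooses a depth-$d$ path $A_k$ for searcher $k$ and sets $V_k=V_{k-1}\cup A_k$. The planner has *guarantee $\kappa$* if, for every $k$ and every depth-$d$ path $B$ of searcher $k$,

$$J(V_{k-1}\cup B)-J(V_{k-1})\le\kappa\,\big[J(V_k)-J(V_{k-1})\big]. \tag{4}$$

The guarantee refers to the marginal gain, as it does in the theorem of Singh et al. on which the original analysis rests. Enumerating all depth-$d$ paths and maximizing $J(V_{k-1}\cup A_k)$ gives $\kappa=1$.

**Theorem 2** *Let $\epsilon=\gamma^{d+1}$ if $d<T$, and let $\epsilon=0$ if $d=T$. If the planner satisfies Equation 4, then*

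$$\mathrm{OPT}\le\epsilon+J(V_{K-1})+\kappa\,J(V_K). \tag{5}$$

**Proof** Take any depth-$T$ paths $O_1,\dots,O_K$ for the searchers. Let $O$ be their union, and let $B_k$ be the part of $O_k$ up to time $d$. Let $Z$ be the event $\min(L,T)>d$, which has probability $\epsilon$. Then

$$H(O)\ \subseteq\ Z\ \cup\ H(V_{K-1})\ \cup\ \bigcup_{k=1}^{K}\big(H(B_k)\setminus H(V_{k-1})\big).$$

Indeed, if $H(O)$ occurs and $Z$ does not, the capture happens by time $d$, so some $H(B_k)$ occurs. If $H(V_{K-1})$ also fails, then so does $H(V_{k-1})$, because $V_{k-1}\subseteq V_{K-1}$.

The union bound and Equations 2–4 now give

$$J(O)\le\epsilon+J(V_{K-1})+\kappa\sum_{k=1}^{K}\big[J(V_k)-J(V_{k-1})\big].$$

The sum equals $J(V_K)$, and the paths $O_k$ were arbitrary. ■

Equation 5 contains all three MESPP performance bounds of Hollinger et al. (2009). Parts (a), (b), and (c) below are their Corollary 1, Lemma 1, and Theorem 3.

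**Corollary 1**

*(a) Sequential allocation to full depth $T$, with a planner satisfying Equation 4, achieves $J(V_K)\ge\mathrm{OPT}/(1+\kappa)$.*

*(b) For one searcher, enumeration to depth $d$ achieves $J(V_1)\ge\mathrm{OPT}-\gamma^{d+1}$.*

*(c) For any number of searchers, sequential allocation with enumeration to depth $d$ achieves*

$$J(V_K)\ge\frac{\mathrm{OPT}-\gamma^{d+1}}{2}.$$

**Proof** Equation 3 gives $J(V_{K-1})\le J(V_K)$. Substituting this in Equation 5 yields (a) when $d=T$ and (c) when $\kappa=1$. For (b), set $K=\kappa=1$ and use $J(V_0)=0$. ■

By Equation 3, continuing the paths beyond depth $d$ cannot lower the reward. The bounds therefore hold for every continuation as well.

## 6 Conclusions

This paper has derived the submodularity theorem for MESPP and its three performance bounds by treating the discounted reward as a probability of success before a random deadline. Submodularity is an inclusion between two events. The performance bounds come from a second inclusion, which handles the loss from planning in sequence and the loss from a finite horizon together. As in the original analysis, the target must not react to the searchers, and the comparison is with the best preplanned paths. We make no claim about comparison with policies that adapt to ranging measurements.

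## Appendix: Proof of Theorem 1

**Definition** A set function $F$ is *nondecreasing* if $F(A)\le F(B)$ whenever $A\subseteq B$. It is *submodular* if $F(A\cup C)-F(A)\ge F(B\cup C)-F(B)$ whenever $A\subseteq B$ and $C$ is a singleton.

**Theorem 1** *The MESPP objective $J$ is a nondecreasing, submodular function on the subsets of $N'$.*

**Proof** Let $A\subseteq B\subseteq N'$, and let $C\subseteq N'$ be any set. Since $H(A)\subseteq H(B)$, Equation 2 gives $J(A)\le J(B)$, and Equation 3 gives

$$J(A\cup C)-J(A)=P\big(H(C)\setminus H(A)\big)\ \ge\ P\big(H(C)\setminus H(B)\big)=J(B\cup C)-J(B).\qquad ■$$
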